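# Qualification-free inclusions between the subdifferentials of sums and maxima of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $m$ convex functions one can form partial sums, maxima, and combinations of both. We ask which inclusions between Minkowski sums of their exact subdifferentials hold with no qualification condition. We answer this for finite-dimensional spaces of dimension at least $m$, and for locally convex spaces containing an infinite-dimensional bounded set. Each answer is a condition on stochastic matrices, and it also decides the corresponding inequalities between lower semicontinuous hulls. The answers differ: $\mathbb R^n$ has exact calculus rules that fail in every infinite-dimensional Banach space. For sums, the two sets of rules are dual to two classical cones of cooperative games. The bound $m$ on the dimension is sharp for $m\ge3$. In separable infinite-dimensional Banach spaces we also characterize the systems of nonempty weak\*-compact convex sets that occur as subdifferentials of partial sums.

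**Key words.** convex subdifferential, calculus rules, pointwise maximum, lower semicontinuous hull, cooperative games

**AMS subject classifications.** 52A41, 90C25, 46N10, 91A12

## 1. Introduction.

The classical formulas for the subdifferential of a sum or a maximum of convex functions require a qualification condition. This may be an interiority condition [1], [15], [19] or a closedness condition on the conjugates [3]. Brøndsted [4] and Hiriart-Urruty and Phelps [11] avoided such conditions by using $\varepsilon$-subdifferentials. Hantoute, López, and Zălinescu [10] unified their results. For $f=\sup_{t\in T}f_t$ they proved

$$\partial f(z)=\bigcap_{\varepsilon>0,\ L}\operatorname{cl}\Big(\operatorname{co}\bigcup_{f_t(z)\ge f(z)-\varepsilon}\partial_\varepsilon f_t(z)+\mathrm N_{L\cap\operatorname{dom}f}(z)\Big),$$

where $L$ runs over the finite-dimensional subspaces containing $z$, and they deduced a formula for sums. Their hypotheses for the two operations are the closedness criteria

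$$\operatorname{cl}\sup_t f_t=\sup_t\operatorname{cl}f_t,\qquad \operatorname{cl}(g+h)=\operatorname{cl}g+\operatorname{cl}h. \tag{1}$$

Criteria of this type were studied further in [13] and [7]. For lower semicontinuous (lsc) data, Caro and Hantoute [5] recently replaced the normal cone by weighted approximate subdifferentials. Another approach keeps exact subdifferentials but restricts the data, either to sections of $\operatorname{dom}f$ [6] or, in $\mathbb R^n$, to a subspace found by facial reduction [16].

Each of these results imposes a hypothesis, enlarges the subdifferentials, or modifies the data. Example 1 in [10] shows that this is unavoidable if only the individual functions may appear on the right-hand side. But a family has many subfamilies, and each may violate (1) or the exact rules. Are these violations independent? That is, *which relations hold between the hulls, or between the exact subdifferentials, of the partial sums and maxima when nothing is assumed?* To our knowledge this question has not been considered.

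One might expect only the consequences of $\partial g(z)+\partial h(z)\subset\partial(g+h)(z)$ and of the analogous inclusion for maxima. In $\mathbb R^n$ there are more. At any point $z$ where the convex functions $f_i$ are finite,

$$\partial(f_1+f_2)+\partial(f_2+f_3)+\partial(f_3+f_4)\subset\partial(f_1+f_2+f_3)+\partial(f_2+f_3+f_4), \tag{2}$$

and, if $f_1(z)=f_2(z)$,

$$\partial(f_1+f_2)+\partial(f_1+f_3)\subset\partial(f_1+f_2+f_3)+\partial\max\{f_1,f_2\}. \tag{3}$$

Both fail in every infinite-dimensional Banach space, even for lsc functions and with the right-hand side closed.

Our main result determines all rules of this kind for $m$ functions in two settings. If the space has an infinite-dimensional bounded subset, a rule is valid exactly when its left-hand terms can be distributed over its right-hand terms by one stochastic matrix. In finite dimension at least $m$, it is valid exactly when this can be done with a separate matrix for each function.

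For sums, the two conditions are dual, respectively, to the totally balanced games [2], [12], [17] and to the games with a population monotonic allocation scheme, introduced by Sprumont [18]. The inequalities satisfied by the latter games, including the numerical analogue of (2), are due to Norde and Reijnierse [14]. Our one-matrix condition is a relative of matrix majorization [8]. The sufficiency of the two conditions follows from standard tools (Lemmas 1 and 2). The main work is to construct lsc functions that refute every other rule (Lemmas 4 and 5).

Section 2 defines rules and the two matrix conditions. Section 3 proves the classification (Theorem 6) and applies it to Fréchet spaces, maxima, sums, and the criteria (1) in Corollaries 7–10. Section 4 gives, for each $n\ge2$, a rule that holds exactly in dimension at most $n$ (Theorem 11), and a realization theorem in separable Banach spaces (Theorem 12).

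## 2. Notation and basic tools.

Throughout, $X$ is a real separated locally convex space. Its topological dual $X^*$ carries the weak\* topology, $X^\#$ is its algebraic dual, and $\theta$ denotes zero vectors. We have $X^*=X^\#$ if $X$ is finite-dimensional or carries its finest locally convex topology. All convex functions are proper, and $\Gamma(X)$ is the set of lsc ones. We write $\sigma_A$ for the support function of $A$ and put $A+\emptyset=\emptyset$.

Let $\mathcal A(g)$ be the set of continuous affine minorants of a convex function $g$, and $\operatorname{cl}g$ its lsc hull. We recall from [19] that

$$\operatorname{cl}g=\sup\mathcal A(g)\quad\text{if }\mathcal A(g)\ne\emptyset,\qquad \operatorname{cl}g'(z;\cdot)=\sigma_{\partial g(z)}\quad\text{if }\partial g(z)\neq\emptyset. \tag{4}$$

Put $M:=\{1,\dots,m\}$. The letters $I,J$ denote nonempty subsets of $M$, and $\mathbb R^I$ consists of the vectors of $\mathbb R^m$ that vanish outside $I$. We write $1_I$ for the characteristic vector of $I$, and $w(I):=\sum_{i\in I}w_i$.

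A *family* is an $m$-tuple $f=(f_1,\dots,f_m)$ of convex functions whose domains have a common point. It is *normalized at $z$* if $f_i(z)=0$ for all $i$. We set

$$f_I:=\sum_{i\in I}f_i,\qquad D_I:=\bigcap_{i\in I}\operatorname{dom}f_i.$$

A *term* is a pair $\tau=(I,\Lambda)$, where $\Lambda\subset\mathbb R^I_+$ is nonempty, compact, and convex. It defines the convex function

$$(\tau f)(x):=\max_{\lambda\in\Lambda}\sum_{i\in I}\lambda_if_i(x)\quad(x\in D_I),\qquad(\tau f)(x):=+\infty\quad(x\notin D_I).$$

Taking for $\Lambda$ the set $\{1_I\}$, the unit simplex $\Delta_I$, or $\{\theta\}$ gives, respectively, $f_I$, $\max_{i\in I}f_i$, or the indicator function of $D_I$. Sums, maxima, and positive multiples of terms are again terms.

A *rule* consists of left-hand terms $\tau_k=(I_k,\Lambda_k)$, $k=1,\dots,p$, and right-hand terms $\rho_l=(J_l,\Omega_l)$, $l=1,\dots,q$, with $p,q\ge1$. Let $\Pi$ be the set of $p\times q$ matrices $\pi$ such that

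$$\pi_{kl}\ge0,\qquad\sum_l\pi_{kl}=1,\qquad\pi_{kl}=0\ \text{ unless }I_k\subset J_l.$$

The following two conditions ask for a *common* matrix and for *separate* matrices.

**(C)** For every choice of $\lambda^k\in\Lambda_k$, $k\le p$, there is $\pi\in\Pi$ such that $\sum_k\pi_{kl}\lambda^k\in\Omega_l$ for all $l$.

**(S)** For every choice of $\lambda^k\in\Lambda_k$, $k\le p$, there are $\pi^1,\dots,\pi^m\in\Pi$ such that $\big(\sum_k\pi^i_{kl}\lambda^k_i\big)_{i\in M}\in\Omega_l$ for all $l$.

Clearly (C) implies (S).

## 3. Calculus rules for sums and maxima.

We begin with an example showing that the space matters.

*Example 1.* On $\ell^2$ let $g_\pm(x):=\sum_{n\ge1}(n^2x_n^2\pm x_n)$. The $n$th summand is continuous and at least $-1/(4n^2)$, so $g_\pm\in\Gamma(\ell^2)$. Take $f_1=f_3=g_+$ and $f_2=f_4=g_-$. At $z=\theta$ the left-hand side of (2) contains $\theta$, since $g_++g_-\ge0$. The right-hand side is empty, since a subgradient of $2g_++g_-$ at $\theta$ would have all its coordinates equal to $1$.

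The first two lemmas are standard.

**Lemma 1.** *If $\tau=(I,\Lambda)$ and $a\in\mathcal A(\tau f)$, then there is $\lambda\in\Lambda$ with $a\le\sum_{i\in I}\lambda_if_i$ on $D_I$.*

*Proof.* The function $\sum_i\lambda_if_i(x)-a(x)$ is convex in $x\in D_I$, and affine and continuous in $\lambda$ on the compact convex set $\Lambda$. By Fan's minimax theorem [9], $\max_\lambda\inf_x=\inf_x\max_\lambda\ge0$. ∎

Lemma 1 shows that normalizing a family loses no generality. If $z\in D_M$ and $a(z)=(\tau f)(z)$, then $\lambda$ lies in the face $\Lambda'$ of $\Lambda$ on which $\sum_i\lambda_if_i(z)$ is maximal. Hence $\partial(\tau f)(z)$ is the subdifferential at $z$ of the term $(I,\Lambda')$ applied to the functions $f_i-f_i(z)$.

In $\mathbb R^n$, the next lemma follows from [15, Thm. 16.4] applied to the restrictions of the $\lambda_if_i$ to $D_I$. Case (ii) is of Attouch–Brezis type [1].

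**Lemma 2.** *Let $\lambda\in\mathbb R^I_+$, and let $a$ be a continuous affine function with $a\le\sum_{i\in I}\lambda_if_i$ on $D_I$. Assume that either*

(i) *$X^*=X^\#$, or*

(ii) *$X$ is a Fréchet space, the $f_i$ are lsc, and $\operatorname{aff}D_I$ is closed.*

*Then $a=\sum_{i\in I}a_i$, with $a_i$ continuous, affine, and $a_i\le\lambda_if_i$ on $D_I$.*

*Proof.* We first ignore continuity. Let $g_1,g_2:D_I\to\mathbb R$ be convex, and let $a\le g_1+g_2$ be affine. The convex function

$$\varphi(y):=\inf\{g_1(x_1)+g_2(x_2)-a(x_2)\mid x_1,x_2\in D_I,\ x_1-x_2=y\}$$

satisfies $0\le\varphi(\theta)<+\infty$. Its domain $D_I-D_I$ is convex and symmetric, hence absorbing in its span. The Hahn–Banach theorem therefore gives $\ell\in X^\#$ with $\ell\le\varphi$, that is,

$$\ell(x_1)-g_1(x_1)\le\ell(x_2)+g_2(x_2)-a(x_2)\qquad(x_1,x_2\in D_I).$$

Let $\gamma$ be the supremum of the left-hand side. Then $a_1:=\ell-\gamma$ satisfies $a_1\le g_1$ and $a-a_1\le g_2$. Induction on $|I|$ yields affine functions $a_i$ as required, and settles case (i).

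In case (ii), fix $z\in D_I$ and put $Y:=\operatorname{span}(D_I-z)$, a Fréchet space. The set

$$K:=\{x\mid f_i(x)\le f_i(z)+1\ (i\in I),\ a(x)\ge a(z)-1\}$$

is closed and convex, and it contains an initial piece of every segment $[z,x]$ with $x\in D_I$. So $K-K$ is absorbing in $Y$. By the Robinson–Ursescu theorem [19, sect. 1.3], it is a neighborhood of $\theta$ in $Y$.

Each $a_i$ is bounded above on $K$, and their sum is bounded below there. Thus each $a_i$ is bounded on $K$, and hence continuous on $z+Y$. Extend these restrictions continuously to $X$. The difference between $a$ and the sum of the extensions vanishes on $z+Y$, and we add it to one of them. ∎

We now put (C) and (S) in dual form. Let $w=(w^l)\in\prod_l\mathbb R^{J_l}$. Call $I$ *covered* if $I\subset J_l$ for some $l$. For covered $I$ and $\lambda\in\mathbb R^I_+$, put

$$\mu_w(I,\lambda):=\min_{l:\,I\subset J_l}\ \sum_{i\in I}\lambda_iw^l_i,\qquad\nu_w(I,\lambda):=\sum_{i\in I}\lambda_i\min_{l:\,I\subset J_l}w^l_i.$$

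For uncovered $I$, set both quantities equal to $+\infty$.

**Lemma 3.** *Condition* (C) *holds if and only if*

$$\sum_k\mu_w(I_k,\lambda^k)\le\sum_l\sigma_{\Omega_l}(w^l)\quad\text{for all }w\text{ and all }\lambda^k\in\Lambda_k. \tag{5}$$

*Condition* (S) *holds if and only if* (5) *holds with $\nu_w$ in place of $\mu_w$.*

*Proof.* If some $I_k$ is uncovered, then $\Pi=\emptyset$ and all four statements fail. Otherwise fix the $\lambda^k$. The set $Q:=\{(\sum_k\pi_{kl}\lambda^k)_l\mid\pi\in\Pi\}$ is nonempty, compact, and convex. By separation, it meets $\prod_l\Omega_l$ if and only if

$$\min_{y\in Q}\langle y,w\rangle\le\sum_l\sigma_{\Omega_l}(w^l)\quad\text{for all }w.$$

Minimizing over each row of $\pi$ independently gives the left-hand side of (5). For (S), the same argument applies with an independent minimization for each row of each $\pi^i$. ∎

The next two lemmas realize these dual quantities by subdifferentials. In both, $w$ is fixed and $\beta:=\min\{w^l_i\mid l\le q,\ i\in J_l\}$.

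**Lemma 4.** *Let $\dim X\ge m$. There are $u\in X$ and a family $f$ in $\Gamma(X)$, normalized at $\theta$ and with every $\partial f_i(\theta)$ nonempty, such that*

$$\sigma_{\partial(\rho_lf)(\theta)}(u)\le\sigma_{\Omega_l}(w^l)\quad\text{for all }l, \tag{6}$$

$$\sigma_{\partial(\tau f)(\theta)}(u)\ge\nu_w(I,\lambda)\quad\text{for every term }\tau=(I,\Lambda)\text{ and }\lambda\in\Lambda. \tag{7}$$

*Proof.* First let $X=\mathbb R^m$, with coordinate functionals $e_i^*$, and let $u:=(1,\dots,1)$. For $i\in I$, the function

$$r_{i,I}(x):=\sum_{j\in I}\sqrt{x_j-x_i}$$

is concave and continuous on the cone $\{x\mid0\le x_i\le x_j\ \text{for all }j\}$. Let $K_i$ be the closed convex set of points of this cone satisfying

$$x_i\le r_{i,I}(x)\quad\text{for every uncovered }I\ni i.$$

For covered $I\ni i$, put $c_{i,I}:=\min\{w_i^l\mid I\subset J_l\}$. Define

$$f_i(x):=\max\Big\{\beta x_i,\ \max_{I\ni i\text{ covered}}\big(c_{i,I}\,x_i-r_{i,I}(x)\big)\Big\}\quad(x\in K_i),$$

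and $f_i:=+\infty$ elsewhere. The inner maximum is omitted if no covered set contains $i$. Then $f_i\in\Gamma(X)$, $f_i(\theta)=0$, and $\beta e_i^*\in\partial f_i(\theta)$.

We check (7). On $D_I$ the coordinates $x_i$, $i\in I$, are all equal, so $r_{i,I}=0$ there. If $I$ is covered, then $f_i(x)\ge c_{i,I}x_i$ on $D_I$ for $i\in I$. Hence $\sum_{i\in I}\lambda_ic_{i,I}e_i^*$ belongs to $\partial(\tau f)(\theta)$, and its value at $u$ is $\nu_w(I,\lambda)$. If $I$ is uncovered, then $x_i=0$ and $f_i\ge0$ on $D_I$ for $i\in I$. In this case $\mathbb Re_i^*\subset\partial(\tau f)(\theta)$, and the left-hand side of (7) is $+\infty$.

To check (6), fix $l$ and $\delta>0$. Let $v_j:=1$ for $j\in J_l$ and $v_j:=1+\delta$ otherwise. Take $i\in J_l$, $I\ni i$, and $s>0$.

- If $I\subset J_l$, then $I$ is covered and $c_{i,I}\le w_i^l$.
- If $I\not\subset J_l$, then $r_{i,I}(sv)\ge\sqrt{s\delta}$.

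It follows that, for small $s$, we have $sv\in K_i$ and $f_i(sv)\le sw_i^l$ for all $i\in J_l$. Since $\Omega_l\subset\mathbb R^{J_l}_+$, this gives $(\rho_lf)(sv)\le s\sigma_{\Omega_l}(w^l)$. So every $y^*\in\partial(\rho_lf)(\theta)$ satisfies $\langle y^*,v\rangle\le\sigma_{\Omega_l}(w^l)$. Letting $\delta\downarrow0$ gives (6).

For general $X$, choose a continuous linear surjection $P:X\to\mathbb R^m$ and a linear right inverse $R$. The same argument applies to the functions $f_i\circ P$, the vectors $Ru$ and $Rv$, and the functionals $e_i^*\circ P$. ∎

**Lemma 5.** *Suppose that $X$ has a bounded subset with infinite-dimensional span. Then the conclusion of Lemma 4 holds with $\mu_w$ in place of $\nu_w$.*

*Proof.* Let $B$ be such a subset, which we may take absolutely convex. Choose inductively, for $n\ge0$, a nonzero vector

$$e_n\in\tfrac1{n+1}B\cap\bigcap_{k<n}\ker e_k^*,$$

and then $e_n^*\in X^*$ with $\langle e_n^*,e_n\rangle=1$ and $\langle e_n^*,e_k\rangle=0$ for $k<n$. This is a biorthogonal system with $e_n\to\theta$. Put $u:=e_0$ and $x_n:=\langle e_n^*,x\rangle$.

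Split the positive integers into infinite sets $N_1,\dots,N_q$. On the convex cone

$$E:=\Big\{x\ \Big|\ x_n\ge0\ (n\ge1),\quad h(x):=\sum_{n\ge1}nx_n<+\infty,\quad x_0=\sum_{n\ge1}x_n\Big\}$$

define $s_l(x):=\sum_{n\in N_l}x_n$. Set

$$f_i(x):=\sum_{l:\,i\in J_l}w_i^l\,s_l(x)+h(x)^2$$

if $x\in E$ and $s_l(x)=0$ whenever $i\notin J_l$. Set $f_i(x):=+\infty$ otherwise. Then $f_i$ is convex, $f_i(\theta)=0$, and $\beta e_0^*\in\partial f_i(\theta)$.

Since $f_i\ge h^2-|\beta|h$ on $E$, each sublevel set of $f_i$ lies in a closed set of the form

$$\Big\{x\ \Big|\ x_n\ge0\ (n\ge1),\ \sum_{n\ge1}nx_n\le r\Big\}.$$

On this set $h$ is lsc, and the series $s_l$ converge uniformly and so are continuous. Therefore $f_i\in\Gamma(X)$.

On $D_I$ we have $s_l=0$ unless $I\subset J_l$, and $\sum_ls_l=e_0^*$. If $I$ is covered, it follows that

$$\sum_{i\in I}\lambda_if_i(x)\ge\mu_w(I,\lambda)\,x_0\qquad(x\in D_I),$$

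so $\mu_w(I,\lambda)e_0^*\in\partial(\tau f)(\theta)$. If $I$ is uncovered, then $e_0^*$ and the $f_i$, $i\in I$, vanish on $D_I$, so $\mathbb Re_0^*\subset\partial(\tau f)(\theta)$. This proves the analogue of (7).

Finally, for $n\in N_l$, $i\in J_l$, and $s>0$,

$$f_i\big(s(e_0+e_n)\big)=sw_i^l+n^2s^2.$$

Dividing by $s$ and letting $s\downarrow0$ shows that $\langle y^*,e_0+e_n\rangle\le\sigma_{\Omega_l}(w^l)$ for all $y^*\in\partial(\rho_lf)(\theta)$. Letting $n\to\infty$ in $N_l$ gives (6). ∎

We can now state the classification.

**Theorem 6.** *Given a rule in $m$ functions, consider the following assertions.*

(a) *For every family $f$ on $X$,*
$$\sum_k\mathcal A(\tau_kf)\subset\sum_l\mathcal A(\rho_lf).$$

(b) *For every family $f$ with all $\mathcal A(f_i)$ nonempty,*
$$\sum_k\operatorname{cl}(\tau_kf)\le\sum_l\operatorname{cl}(\rho_lf).$$

(c) *For every $z$ and every family $f$ normalized at $z$,*
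$$\sum_k\partial(\tau_kf)(z)\subset\sum_l\partial(\rho_lf)(z).$$

(d) *For every $z$ and every family $f$ in $\Gamma(X)$, normalized at $z$ and with all $\partial f_i(z)$ nonempty,*
$$\sum_k\partial(\tau_kf)(z)\subset\operatorname{cl}\sum_l\partial(\rho_lf)(z).$$

*Then the following hold.*

(i) *If $\dim X\ge m$ and $X^*=X^\#$, in particular if $m\le\dim X<\infty$, each of* (a)–(d) *is equivalent to* (S).

(ii) *If $X$ has a bounded subset with infinite-dimensional span, in particular if $X$ is metrizable and infinite-dimensional, each of* (a)–(d) *is equivalent to* (C).

*Moreover,* (C) *implies* (a)–(d) *in every $X$, and* (S) *implies them whenever $X^*=X^\#$. Each of them implies* (S) *whenever $\dim X\ge m$.*

*Proof.* *Step 1: the matrix conditions imply* (a). Take $a_k\in\mathcal A(\tau_kf)$, and let $\lambda^k\in\Lambda_k$ be given by Lemma 1.

Under (C), put $b_l:=\sum_k\pi_{kl}a_k$. Under (S) with $X^*=X^\#$, split $a_k=\sum_{i\in I_k}a_{k,i}$ by Lemma 2 and put

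$$b_l:=\sum_k\sum_{i\in I_k}\pi^i_{kl}\,a_{k,i}.$$

In both cases $\sum_lb_l=\sum_ka_k$. Only indices $k$ with $I_k\subset J_l$ contribute to $b_l$, and for these $D_{J_l}\subset D_{I_k}$. Hence, on $D_{J_l}$,

$$b_l\le\sum_{i\in J_l}\Big(\sum_k\pi^i_{kl}\lambda_i^k\Big)f_i\le\rho_lf,$$

where $\pi^i=\pi$ under (C). This proves (a).

*Step 2:* (a) *implies* (b) *and* (c). If all $\mathcal A(f_i)$ are nonempty, then so is $\mathcal A(\tau f)$ for every term $\tau$. Thus (b) follows from (4) by taking suprema.

For (c), let $x_k^*\in\partial(\tau_kf)(z)$. By (a), $\sum_k\langle x_k^*,\cdot-z\rangle=\sum_lb_l$ with $b_l\in\mathcal A(\rho_lf)$. The numbers $b_l(z)$ are nonpositive and add up to zero, so they all vanish. The linear part of $b_l$ therefore belongs to $\partial(\rho_lf)(z)$.

*Step 3: each of* (b) *and* (c) *implies* (d). For (c) this is obvious. Assume (b), let $f$ be as in (d), and put $g_i:=f_i'(z;\cdot)$. These functions form a family with continuous linear minorants.

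For a term $\tau=(I,\Lambda)$, both $\tau g$ and $(\tau f)'(z;\cdot)$ have domain $\mathbb R_+(D_I-z)$. They agree there because $\sigma_\Lambda$ is continuous and positively homogeneous. Also $\partial(\tau f)(z)\neq\emptyset$. By (4), assertion (b) for $g$ reads

$$\sum_k\sigma_{\partial(\tau_kf)(z)}\le\sum_l\sigma_{\partial(\rho_lf)(z)}, \tag{8}$$

which is equivalent to the inclusion in (d).

*Step 4:* (d) *implies the matrix conditions.* Suppose that $\dim X\ge m$. Given $w$, apply (d) at $\theta$ to the family of Lemma 4 and evaluate (8) at $u$. By (6) and (7),

$$\sum_k\nu_w(I_k,\lambda^k)\le\sum_l\sigma_{\Omega_l}(w^l)\quad\text{for all }\lambda^k\in\Lambda_k.$$

Lemma 3 gives (S). Under the hypothesis of (ii), Lemma 5 gives (C) in the same way.

Finally, every infinite-dimensional metrizable space satisfies that hypothesis, because a linearly independent sequence in it can be rescaled to converge to $\theta$. ∎

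The finite-dimensional rules survive in Fréchet spaces under a condition on each left-hand term separately.

**Corollary 7.** *Let $X$ be a Fréchet space and let a rule satisfy* (S). *Let $f$ be a family in $\Gamma(X)$, normalized at $z$, such that $\operatorname{aff}D_{I_k}$ is closed for every $k$. Then $\sum_k\partial(\tau_kf)(z)\subset\sum_l\partial(\rho_lf)(z)$.*

*Proof.* Repeat Steps 1 and 2 using Lemma 2(ii). ∎

For maxima alone, the two classifications coincide.

**Corollary 8.** *Suppose that $\Lambda_k=\alpha_k\Delta_{I_k}$ and $\Omega_l=\beta_l\Delta_{J_l}$, with $\alpha_k,\beta_l>0$. Then* (C) *and* (S) *are both equivalent to the existence of $\pi\in\Pi$ with $\sum_k\pi_{kl}\alpha_k=\beta_l$ for all $l$.*

*Proof.* Such a matrix satisfies (C) for every choice of the $\lambda^k$. Conversely, fix any $\lambda^k\in\Lambda_k$ and take $\pi^1,\dots,\pi^m$ from (S). Then $\pi_{kl}:=\alpha_k^{-1}\sum_i\lambda_i^k\pi_{kl}^i$ has the required properties. ∎

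We turn to sums. Let $\alpha$ and $\beta$ be nonnegative weights on the nonempty subsets of $M$, neither identically zero. Consider the rule

$$\sum_I\alpha_I\,\partial f_I(z)\subset\sum_J\beta_J\,\partial f_J(z), \tag{9}$$

where summands of weight zero are omitted. Normalization plays no role here.

A *game* is a real function $v$ on the nonempty subsets of $M$. It is *totally balanced* if it is the minimum of finitely many additive games $I\mapsto w(I)$; by [12], this agrees with the usual definition. It has a *population monotonic allocation scheme* [18] if

$$v(I)=\sum_{i\in I}c_{i,I},\qquad\text{with }c_{i,I}\le c_{i,J}\text{ whenever }i\in I\subset J.$$

**Corollary 9.** *For the rule* (9) *the following hold.*

(i) (C) *holds if and only if $\sum_I\alpha_Iv(I)\le\sum_J\beta_Jv(J)$ for every totally balanced game $v$.*

(ii) (S) *holds if and only if the same inequality holds for every game with a population monotonic allocation scheme. Equivalently, for each $i$ and each upward closed collection $\mathcal U$ of sets containing $i$,*
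$$\sum_{I\in\mathcal U}\alpha_I\le\sum_{I\in\mathcal U}\beta_I,$$
*with equality when $\mathcal U$ consists of all the sets containing $i$.*

(iii) *If $m\le3$, then* (C) *and* (S) *are equivalent.*

*Proof.* Below, $J$ runs over the sets with $\beta_J>0$, and $I$ in the sums runs over those with $\alpha_I>0$.

(i) By Lemma 3, (C) means that

$$\sum_I\alpha_I\min_{J\supset I}w^J(I)\le\sum_J\beta_Jw^J(J)\quad\text{for all }w^J\in\mathbb R^J. \tag{10}$$

If $v$ is totally balanced, apply (10) with $w^J$ the restriction to $J$ of an additive game that attains the minimum at $J$. This gives the inequality for $v$.

Conversely, given the $w^J$, give each of them the value $t$ outside $J$, and let $v_t$ be the minimum of the resulting additive games. Then $v_t(J)\le w^J(J)$, and $v_t(I)\to\min_{J\supset I}w^J(I)$ as $t\to+\infty$. This yields (10).

(ii) Argue in the same way with $\nu_w$. In one direction take $w_i^J:=c_{i,J}$. In the other take $c_{i,I}:=\min(\{t\}\cup\{w_i^J\mid J\supset I\})$ and let $t\to+\infty$.

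The resulting condition on the schemes $(c_{i,I})$ separates over $i$. A nondecreasing function of $I\ni i$ is a constant plus a nonnegative combination of characteristic functions of upward closed collections. This gives the second form of the condition.

(iii) It suffices to recall why a totally balanced game $v$ with $m\le3$ has a scheme [18]. Let $w$ be an additive game attaining the minimum at $M$. Put $c_{i,M}:=w_i$ and $c_{i,\{i\}}:=v(\{i\})\le w_i$. For a pair $I=\{i,j\}\ne M$ we have

$$v(\{i\})+v(\{j\})\le v(I)\le w_i+w_j.$$

So $v(I)$ is the sum of some $c_{i,I}\in[v(\{i\}),w_i]$ and $c_{j,I}\in[v(\{j\}),w_j]$. ∎

Thus four functions are needed for a rule of the form (9) to satisfy (S) but not (C). The rule (2) is such an example. Its counterpart for hulls is

$$\operatorname{cl}(f_1+f_2)+\operatorname{cl}(f_2+f_3)+\operatorname{cl}(f_3+f_4)\le\operatorname{cl}(f_1+f_2+f_3)+\operatorname{cl}(f_2+f_3+f_4). \tag{11}$$

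**Corollary 10.** *Consider* (2) *at points $z\in D_M$,* (3) *at such points with $f_1(z)=f_2(z)$, and* (11) *for families with continuous affine minorants. Each of the three holds for all such families on $X$ if and only if $X^*=X^\#$.*

*If $X$ has a bounded subset with infinite-dimensional span, then* (2) *and* (3) *fail for some lsc functions that are subdifferentiable at $z$, even with the right-hand side closed.*

*Proof.* In (2), the first left-hand term must be sent to $f_1+f_2+f_3$ and the third to $f_2+f_3+f_4$. Send the middle term to $f_2+f_3+f_4$ for $i=1,2$, and to $f_1+f_2+f_3$ for $i=3,4$. This verifies (S). The choices for $i=2$ and $i=3$ are forced, so (C) fails.

In (3), the term $f_1+f_3$ must be sent to the sum. Send $f_1+f_2$ to the maximum for $i=1$, and to the sum for $i=2,3$. Again (S) holds, and the choices for $i=1,2$ are forced, so (C) fails. Theorem 6 now gives the validity of the three statements when $X^*=X^\#$, and also the last assertion.

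Suppose that $\ell\in X^\#\setminus X^*$. At $z=\theta$, the family $(\ell,-\ell,\ell,-\ell)$ violates (2), and $(\ell,-\ell,-\ell)$ violates (3).

Every level set of $\ell$ is dense, so $\operatorname{cl}(\varphi\circ\ell)\equiv\inf\varphi$ for every nonnegative convex $\varphi:\mathbb R\to\mathbb R$. For $f_1=f_3=\max\{\ell,0\}$ and $f_2=f_4=\max\{1-\ell,0\}$, all five hulls in (11) equal $1$. Hence (11) fails. ∎

Inequality (11) gives a descent property for the second criterion in (1). Consider a family of four functions on $\mathbb R^n$ and a point $x$ at which $\operatorname{cl}(f_1+f_2)$ and $\operatorname{cl}(f_3+f_4)$ are finite. If the criterion holds at $x$ for the pairs $(f_1+f_2,\,f_3)$ and $(f_2,\,f_3+f_4)$, then it holds at $x$ for $(f_2,f_3)$. The last example in the proof shows that this fails as soon as $X^*\neq X^\#$.

## 4. Other calculus rules.

In dimension less than $m$, further rules can appear. The following one detects the dimension. It also shows that, for $m\ge3$, the bound in Theorem 6(i) cannot be lowered.

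**Theorem 11.** *Let $n\ge2$ and $m=n+1$. The inclusion*

$$\partial f_M(z)+(n-1)\sum_{i\in M}\partial f_i(z)\subset\sum_{j\in M}\partial f_{M\setminus\{j\}}(z) \tag{12}$$

*holds for every family on $X$ and every $z\in D_M$ if and only if $\dim X\le n$.*

*Proof.* The set $M$ is uncovered, so (S) fails. By Theorem 6, (12) fails for some family if $\dim X\ge m$.

Let $\dim X\le n$, and take $x^*\in\partial f_M(z)$ and $z_i^*\in\partial f_i(z)$. Replacing $f_i$ by $f_i(z+\cdot)-f_i(z)-z_i^*$ translates both sides of (12) by $-n\sum_iz_i^*$. We may therefore assume that $z=\theta$, $z_i^*=\theta$, and $f_i\ge0=f_i(\theta)$. We must show that $x^*$ lies in the right-hand side.

By Lemma 2, $x^*=\sum_ix_i^*$ with $x_i^*\le f_i$ on $D_M$. These affine functions are linear, since their values at $\theta$ are nonpositive and add up to zero. We claim that for each $i$ there is an index $j=j(i)$ such that

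$$\text{either}\quad j\ne i\ \text{ and }\ x_i^*\le f_i\text{ on }D_{M\setminus\{j\}},\qquad\text{or}\quad j=i\ \text{ and }\ x_i^*\le0\text{ on }D_{M\setminus\{i\}}. \tag{13}$$

If $x_i^*=\theta$, take $j=i$. Otherwise the hyperplane $H:=\{x\mid\langle x_i^*,x\rangle=1\}$ has dimension at most $n-1$. Put

$$B_i:=\{x\mid f_i(x)<\langle x_i^*,x\rangle\},\qquad B_j:=\operatorname{dom}f_j\quad(j\ne i),$$

and consider the $n+1$ convex sets $H_j:=H\cap\bigcup_{s>0}sB_j$, $j\in M$.

These sets have no common point. Indeed, all the functions vanish at $\theta$, so a small positive multiple of a common point would lie in $B_i\cap D_M$, which is empty. By Helly's theorem, the intersection remains empty after omitting some $H_j$.

Suppose that $j\ne i$. Since $f_i\ge0$, the functional $x_i^*$ is positive on $B_i$. So a point of $B_i\cap D_{M\setminus\{j\}}$ could be rescaled into all the remaining sets, and no such point exists. This is the first alternative in (13). If $j=i$, the same rescaling shows that $x_i^*$ is nowhere positive on $D_{M\setminus\{i\}}$, which is the second.

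Put $y_j^*:=\sum_{i:\,j(i)=j}x_i^*$. By (13) and the nonnegativity of the $f_i$, we have $y_j^*\in\partial f_{M\setminus\{j\}}(\theta)$. Since $\sum_jy_j^*=x^*$, (12) follows. ∎

For $n=2$, (12) has the form of Hlawka's inequality:

$$\partial(f+g+h)+\partial f+\partial g+\partial h\subset\partial(f+g)+\partial(g+h)+\partial(h+f).$$

Theorem 6 concerns inclusions only. Our last result shows that, in a separable infinite-dimensional Banach space, nonempty compact subdifferentials of partial sums satisfy no relation of any kind beyond the elementary ones.

**Theorem 12.** *Let $X$ be a separable infinite-dimensional Banach space. For each nonempty $I\subset M$, let $R_I\subset X^*$ be nonempty, convex, and weak\*-compact. The following are equivalent.*

(i) *There is a family $f$ with $\partial f_I(\theta)=R_I$ for all $I$.*

(ii) *There is such a family in $\Gamma(X)$ whose members have compact sublevel sets.*

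(iii) *$\sum_{I\subset J}\gamma_IR_I\subset R_J$ whenever $\gamma_I\ge0$ and $\sum_{I\subset J}\gamma_I1_I=1_J$.*

*Proof.* Clearly (ii) implies (i). Adding the subgradient inequalities shows that (i) implies (iii). Assume (iii), and let $\kappa$ bound the norms of the elements of all the $R_I$.

Choose linearly independent unit vectors $v_n$ and sets $J_n\subset M$, $n\ge1$, so that $\{v_n\mid J_n=J\}$ is dense in the unit sphere for every $J$. This can be done inductively, because no nonempty open part of the sphere lies in a finite-dimensional subspace.

By (iii), the game $I\mapsto\sigma_{R_I}(v_n)$ on $J_n$ is balanced. The Bondareva–Shapley theorem [2], [17] therefore gives $w^n\in\mathbb R^{J_n}$ with

$$w^n(I)\ge\sigma_{R_I}(v_n)\quad(I\subset J_n),\qquad w^n(J_n)=\sigma_{R_{J_n}}(v_n). \tag{14}$$

Applying this to $\{i\}$ and to $J_n\setminus\{i\}$ shows that $|w_i^n|\le2\kappa$.

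We now use the classical device of rapidly growing weights to make series in the $v_n$ unique. Put

$$\eta_n:=\min\Big\{\Big\|\sum_{k\le n}t_kv_k\Big\|\ \Big|\ \max_{k\le n}|t_k|=1\Big\}>0,$$

and choose an increasing sequence $(b_n)$ with $b_n\ge n$ and $b_{n+1}\ge n/\eta_n$. For $t\in\ell^1_+$ let

$$h(t):=\sum_nb_nt_n,\qquad Tt:=\sum_nt_nv_n.$$

The map $T$ is injective on $\{h<+\infty\}$. Indeed, if $Tt=Tt'$, then for every $n$

$$\max_{k\le n}|t_k-t_k'|\le\frac1{\eta_n}\sum_{k>n}|t_k-t'_k|\le\frac{h(t)+h(t')}{n}.$$

We may therefore define

$$f_i(Tt):=\sum_{n:\,i\in J_n}w_i^nt_n+h(t)^2$$

whenever $t\in\ell^1_+$, $h(t)<+\infty$, and $t_n=0$ for all $n$ with $i\notin J_n$. We set $f_i:=+\infty$ at all other points.

As a function of $t$, this expression is convex, lsc, and at least $h^2-2\kappa h$. The sublevel sets of $h$ are compact in $\ell^1$, and $T$ is continuous. So $f_i$ is convex and has compact sublevel sets.

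On $D_I$ only the coordinates $t_n$ with $I\subset J_n$ can be nonzero, and

$$f_I(Tt)=\sum_{n:\,I\subset J_n}t_nw^n(I)+|I|\,h(t)^2.$$

Consequently

$$\partial f_I(\theta)=\{x^*\mid\langle x^*,v_n\rangle\le w^n(I)\ \text{ whenever }I\subset J_n\}.$$

This set contains $R_I$ by the inequalities in (14). Conversely, the indices with $J_n=I$ show that each of its elements is at most $\sigma_{R_I}$ on a dense subset of the sphere. Since $\sigma_{R_I}$ is continuous, each such element belongs to $R_I$. ∎

**Concluding remarks.** (1) A rule satisfying (S) holds for the restrictions of a family to every finite-dimensional subspace $L\ni z$. As in [10], each subdifferential is recovered from these restrictions by intersecting over $L$. Theorem 6(ii) identifies, for the spaces it covers, the rules that survive this intersection: they are those satisfying (C).

(2) For sums, (C) and (S) are finite systems of linear constraints on the matrices. In both settings of Theorem 6, the validity of (9) can therefore be decided by linear programming.

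(3) We have not classified the rules in dimension less than $m$, where Theorem 11 shows that the answer changes. Nor have we classified them in spaces that have discontinuous linear functionals but only finite-dimensional bounded sets. In such spaces, (C) is sufficient and (S) is necessary.
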